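# THE LEAST MEMORY OF FRUGAL SCHEMES FOR A FINITE FAMILY OF VARIATIONAL INCLUSIONS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many vectors an iterative scheme must store to find a common solution of the inclusions $0\in A_ix+M_ix$, $i=1,\dots,N$, with $M_i$ maximal monotone. The schemes have constant scalar coefficients and use one value of each $A_i$ and one resolvent of each $M_i$ per iteration. If all $A_i$ are inverse-strongly monotone, the $W$-mapping needs one vector. We prove that if $m$ of them are only monotone and Lipschitz continuous, the least number is exactly $\lceil m/2\rceil+1$ in every Hilbert space of dimension at least four. The bound is attained by an explicit weakly convergent scheme with a small step size. A viscosity version converges strongly with the same memory.

**Key words.** Variational inclusions, $W$-mapping, Monotone Lipschitz mapping, Frugal splitting, Minimal lifting.

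**AMS Subject Classifications:** 47H05; 47J25; 65K15.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $F(T)$ is the fixed point set of a mapping $T$. Given monotone mappings $A_i:H\to H$ and maximal monotone mappings $M_i:H\to2^H$, consider the problem

$$\text{find } x\in H \text{ such that } 0\in A_ix+M_ix,\qquad i=1,\dots,N. \tag{1.1}$$

We write $I(A_i,M_i)$ for the solution set of the $i$th inclusion. Convex feasibility problems and systems of variational inequalities are particular cases of (1.1).

For inverse-strongly monotone $A_i$, Dong and He [9] treated (1.1) by the $W$-mapping

$$U_0=I,\qquad U_i=t_i(I+\lambda_iM_i)^{-1}(I-\lambda_iA_i)U_{i-1}+(1-t_i)I,\qquad W=U_N. \tag{1.2}$$

The iteration $x^{n+1}=Wx^n$ is economical in two ways. In the terminology of Ryu [16], it is *frugal*: each $A_i$ and each resolvent is evaluated once per iteration. Its *lifting*, the number of vectors passed from one iteration to the next, is one for every $N$.

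If $A_i$ is only monotone and Lipschitz continuous, the forward-backward step may diverge. For a single inclusion, one can evaluate $A_i$ twice, as Tseng [17] does, or remember one more vector, as Popov [15] and Malitsky and Tam [12] do. For families, Censor et al. [6] use second evaluations, Díaz Millán [8] uses line searches, and Hieu [10] keeps an auxiliary point for each variational inequality. This leads to the following question.

*What is the least lifting of a convergent frugal scheme for (1.1) when $m$ of the mappings $A_i$ are only monotone and Lipschitz continuous?*

Minimal lifting has been studied for a different problem, that of finding a zero of one sum. Ryu [16] and Malitsky and Tam [13] showed that $k\ge2$ resolvents require lifting $k-1$. Morin, Banert and Giselsson [14] allowed forward evaluations and showed that these do not raise this number; their convergence results assume inverse-strong monotonicity (see also [1]). The general schemes of Dao, Tam and Truong [7] admit monotone Lipschitz terms, each evaluated at two points. The lower bounds in [13, 14, 16] come from the fixed points of the scheme. Such arguments cannot settle our question, since the forward-backward mapping has the correct fixed points even when it diverges.

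One additional vector for each of the $m$ inclusions would suggest the answer $m+1$. In this paper, we prove that for schemes with constant scalar coefficients and $\dim H\ge4$ the answer is

$$\lceil m/2\rceil+1 .$$

For the upper bound, which holds in every dimension, we alternate forward-backward and backward-forward steps so that one stored vector serves two inclusions. For the lower bound, we test an arbitrary scheme on multiplications by quaternions, and show that stability forces algebraic conditions which a smaller lifting cannot meet. We also show that, with a viscosity term, our scheme converges strongly to the solution of the variational inequality considered in [9].

## 2. Preliminaries

A mapping $A$ is $\alpha$-inverse-strongly monotone if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y$. If $A:H\to H$ is monotone and Lipschitz continuous and $M$ is maximal monotone, then $A$ and $A+M$ are maximal monotone, so $I(A,M)$ is closed and convex. If $T$ is nonexpansive, then $I-T$ is $\frac12$-inverse-strongly monotone. See [4] for these facts.

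**Lemma 2.1.** ([5]) *Let $M$ be maximal monotone and $v_n\in My_n$. If $y_n\rightharpoonup y$, $v_n\rightharpoonup v$ and $\limsup_n\langle y_n,v_n\rangle\le\langle y,v\rangle$, then $v\in My$.*

**Lemma 2.2.** (Opial, see [4]) *Let $\mathcal Z$ be a nonempty subset of a Hilbert space. If $\lim_n\|z_n-z\|$ exists for every $z\in\mathcal Z$ and all weak cluster points of $\{z_n\}$ lie in $\mathcal Z$, then $\{z_n\}$ converges weakly.*

**Lemma 2.3.** ([18]) *Let $E_n\ge0$ and $E_{n+1}\le(1-\gamma_n)E_n+\gamma_n\beta_n$, where $\gamma_n\in(0,1)$, $\sum\gamma_n=\infty$ and $\limsup_n\beta_n\le0$. Then $E_n\to0$.*

**Lemma 2.4.** ([2, 9]) *Let all $A_i$ be $\alpha$-inverse-strongly monotone, $\lambda_i\in(0,2\alpha]$ and $t_i\in(0,1)$, and let (1.1) have a solution. Then the mapping (1.2) is nonexpansive and $F(W)=\bigcap_iI(A_i,M_i)$.*

Following [11, 13, 14, 16], we describe a scheme by real matrices acting on tuples of vectors. Fix $L,\alpha>0$ and $0\le m\le N$. Let $\mathcal S(N,m)$ be the class of solvable systems (1.1) in which $A_1,\dots,A_m$ are monotone and $L$-Lipschitz, the other $A_i$ are $\alpha$-inverse-strongly monotone, and all $M_i$ are maximal monotone.

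**Definition 2.5.** List the mappings $A_i,M_i$ in any fixed order as $B_1,\dots,B_{2N}$. Call the position $j$ *forward* if $B_j$ is one of the $A_i$, and *backward* otherwise. A *frugal scheme with lifting $d\ge1$* is an iteration on $H^d$ of the form

$$y^n=Cz^n+Dv^n,\qquad v_j^n\in B_jy_j^n\quad(1\le j\le 2N),\qquad z^{n+1}=Xz^n+Yv^n, \tag{2.1}$$

with output $o^n=\phi^Tz^n+\psi^Tv^n$. The real matrices $C,D,X,Y$ and vectors $\phi,\psi$ may depend on $N,m,L,\alpha$, but not on $n$ or on the system. The matrix $D$ is lower triangular, with $D_{jj}=0$ at forward positions and $D_{jj}<0$ at backward positions.

The scheme *converges on* $\mathcal S(N,m)$ if, for every system in this class and every $z^0\in H^d$, the sequence $\{z^n\}$ converges weakly and $\{o^n\}$ converges weakly to a solution.

At a backward position, (2.1) is solved by one evaluation of $(I+|D_{jj}|B_j)^{-1}$. Thus (2.1) describes exactly the procedures built from fixed linear combinations and one evaluation of each $A_i$ and of a resolvent of each $M_i$.

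The next lemma is the algebraic part of the lower bound. We write $\mathbf e_j$ for the unit vectors and $\mathbf 1$ for the vector of ones.

**Lemma 2.6.** *Let $\{1,\dots,2m\}$ be divided into $m$ pairs, each consisting of a forward position $j$ and a backward position $l$. Put $\kappa_i=\mathbf e_j-\mathbf e_l$ for the $i$th pair and $\mathcal K=\operatorname{span}\{\kappa_i\}$. Let $D$ be lower triangular, with $D_{jj}\ne0$ exactly at the backward positions. Let $U\in\mathbb R^{2m\times q}$, $V\in\mathbb R^{q\times2m}$ and $G=D+UV$, and let $P\in\mathbb R^{q\times q}$ be invertible. Assume that*

- (a) *$G\kappa=\chi(\kappa)\mathbf 1=-G^T\kappa$ on $\mathcal K$, for a linear functional $\chi$;*
- (b) *the bilinear form $\kappa^TUP^{-1}V\kappa'$ is symmetric on $\mathcal K$;*
- (c) *$(\mathbf e_j-\mathbf e_l)^TG(\mathbf e_j-\mathbf e_l)\ne0$ whenever $j$ and $l$ lie in different pairs.*

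*Then $m\le2q$.*

*Proof.* Suppose not. Deleting a pair preserves the assumptions, so we may take $m=2q+1$. Call a pair BF if its backward position comes first, and FB otherwise. Replacing $(D,U,V,P,\chi)$ by $(D^T,V^T,U^T,P^T,-\chi)$ and reversing the order of the positions preserves the assumptions and exchanges the two types. Hence we may assume that at least $q+1$ pairs are BF.

Say that a nonzero vector *starts* at its first nonzero entry and *ends* at its last one. If $\tau$ starts at a backward position, then $D\tau$ starts there too. If $\tau$ ends at a backward position, then $D^T\tau$ ends there too. By (a),

$$D\kappa=\chi(\kappa)\mathbf 1-UV\kappa,\qquad D^T\kappa=-\chi(\kappa)\mathbf 1-V^TU^T\kappa\qquad(\kappa\in\mathcal K). \tag{2.2}$$

The vectors $D\kappa_i$ of the BF pairs start at distinct backward positions. They lie in $\mathcal R=\mathbb R\mathbf 1+\operatorname{ran}U$, which has dimension at most $q+1$. So they form a basis of $\mathcal R$, there are exactly $q$ FB pairs, and every nonzero vector of $\mathcal R$ starts at a backward position. Since $\mathbf 1\in\mathcal R$, position 1 is backward. Let it belong to the first pair.

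Moreover, $\kappa\mapsto(\chi(\kappa),V\kappa)$ maps $\mathcal K$ onto $\mathbb R^{1+q}$, so its kernel $\mathcal K_0$ has dimension $q$. Let $0\ne\kappa\in\mathcal K_0$. By (b), $\kappa^TUP^{-1}V\kappa'=0$ for all $\kappa'\in\mathcal K$, whence $U^T\kappa=0$. By (2.2), $D\kappa=D^T\kappa=0$. Therefore $\kappa$ starts and ends at forward positions. It follows that it starts in an FB pair, ends in a BF pair, and vanishes on the first pair.

The nonzero vectors of a $q$-dimensional space have $q$ different starts and $q$ different ends. Hence every pair except the first lies in the support of some $\kappa\in\mathcal K_0$. So every backward position other than 1 has a forward position somewhere on each side. In particular, positions 2 and $2m$ are forward.

If $\tau\in\mathcal R$, then $\tau-\tau_1\mathbf 1$ cannot start at position 2, so $\tau_1=\tau_2$. Applying this to the columns of $U$ and to $D\kappa_1$, we see that the first two rows of $U$ agree and that $D_{11}=D_{21}$. Thus the first two rows of $G$ agree, and (c) gives $\kappa_1=\mathbf e_2-\mathbf e_1$. Consequently $U^T\kappa_1=0$ and $\chi(\kappa_1)=0$. As $D\kappa_1\ne0$, (2.2) gives $V\kappa_1\ne0$.

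By (b), the space $U^T\mathcal K$ is orthogonal to $P^{-1}V\kappa_1\neq0$, so it has dimension at most $q-1$. By (2.2), $\mathbb R\mathbf 1+D^T\mathcal K$ then has dimension at most $q$. But it contains $\mathbf 1$, which ends at the forward position $2m$, and the $q$ vectors $D^T\kappa_i$ of the FB pairs, which end at distinct backward positions. This is a contradiction. □

We now define the scheme that attains the bound.

**Definition 2.7.** Let $m=2h\ge2$. For $1\le i\le m$, let $A_i$ be monotone and $L$-Lipschitz and let $M_i$ be maximal monotone. Let $T,Q:H\to H$ and $\epsilon_n\ge0$, and put

$$c=\frac1{100m^4},\qquad 0<\lambda\le\frac{c^2}{L},\qquad J_i=(I+\lambda M_i)^{-1}.$$

We omit the iteration index $n\ge0$, write $+$ for $n+1$, and always put $a_i=\lambda A_ip_i$.

Suppose first that $h\ge2$. The $h+1$ stored vectors are $x,t,S_1,\dots,S_{h-1}$. Put $S_h=0$ and $s_j=S_j-S_{j+1}$. One iteration has four parts.

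(i) Compute
$$p_1=y_1=J_1(x-s_1),\quad u=x-s_1+a_1,\quad r_1=u-y_1,\quad r_0=u-Tu+\epsilon_nQu.$$

(ii) For $j=1,\dots,h-1$ in turn, compute
$$\begin{aligned}
&p_{2j}=\begin{cases}u+t,&j=1,\\ u+\frac1c\sum_{l=1}^{j-1}f_l+\sum_{l=2}^{j-1}r_{2l},&j\ge2,\end{cases}\\
&y_{2j}=J_{2j}(u-a_{2j}),\qquad r_{2j}=u-y_{2j},\\
&y_{2j+1}=J_{2j+1}(u-s_j+\hat a_j),\qquad p_{2j+1}=y_{2j+1}+p_{2j}-y_{2j},\\
&b_j=\hat a_j+a_{2j+1},\qquad f_j=b_j-s_j,\qquad r_{2j+1}=u+f_j-y_{2j+1},
\end{aligned}$$
where $\hat a_1=a_1+a_2$ and $\hat a_j=a_{2j}$ for $j\ge2$.

(iii) Compute
$$p_m=u-t+\sum_{0\le i<m,\ i\ne2}r_i,\quad y_m=J_m(u-a_m),\quad r_m=u-y_m,\quad R=\sum_{i=0}^mr_i.$$

(iv) With $\sigma_j=b_j+cr_{2j+2}$, set
$$x^+=x-cR,\quad t^+=R-r_2,\quad S_1^+=\sum_{j=1}^{h-1}\sigma_j,\quad S_{j+1}^+=S_j-\sigma_j\quad(1\le j\le h-2).$$

If $h=1$, the two stored vectors are $x$ and $s_1$. We perform (i) and (iii) with $t=0$ throughout, put $b_1=a_1+a_2$ and $f_1=b_1-s_1$, and set $x^+=x-cR$ and $s_1^+=b_1$. In both cases the output is $u$.

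The idea is as follows. An even inclusion is treated forward first, and needs a forecast of its residual $r_i$ so that $A_i$ is evaluated near $y_i$. An odd inclusion is treated backward first, in the order used in [3], and needs a forecast of $a_i$. The vector $s_j$ tracks $b_j+cr_{2j+2}$. Since $c$ is small, it forecasts $b_j$. Once $b_j$ is known, $(s_j-b_j)/c$ forecasts $r_{2j+2}$. The update (iv) makes the resulting errors telescope.

Put $w=b_1-a_1$ and $e_j=\sigma_j-s_j=f_j+cr_{2j+2}$ for $1\le j<h$. Directly from the definition,

$$r_i-a_i\in\lambda M_iy_i\quad(1\le i\le m),\qquad u=x-w+f_1, \tag{2.3}$$

$$y_{2j+1}=u-r_{2j+1}+f_j\quad(1\le j<h),\qquad y_i=u-r_i\quad\text{for the other } i. \tag{2.4}$$

If $h=1$, then $w=a_2$ and $p_2-y_2=R$. If $h\ge2$, then $w=a_2+a_3$ and

$$\begin{aligned}
&p_2-y_2=p_3-y_3=t+r_2=R-(t^+-t),\qquad p_m-y_m=t^+-t,\\
&p_{2j}-y_{2j}=p_{2j+1}-y_{2j+1}=\frac1c\sum_{l<j}e_l,\qquad S_j^+=S_j-e_{j-1}\qquad(2\le j<h).
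\end{aligned} \tag{2.5}$$

For $n\ge1$ and $n>h$ respectively, define

$$\mu_n=\sum_{i=0}^m\|r_i^n\|^2+\frac1{c^2}\sum_{i=1}^m\|a_i^n-a_i^{n-1}\|^2,\qquad \omega_n=\Big(\sum_{k=n-h}^n\mu_k\Big)^{1/2}.$$

**Lemma 2.8.** *For $n>h$ the following hold.*

- (a) *Every sum of one or more consecutive $e_l^n$ has norm at most $2mc\,\omega_n$. Every such sum of the $f_l^n$ has norm at most $3mc\,\omega_n$.*
- (b) *The norms of $R^n$, $t^n$, $t^{n+1}$ and $y_i^n-u^n$ are at most $m\omega_n$, and $\|p_i^n-u^n\|\le3m\omega_n$.*
- (c) *If $n>h+1$, then $c^{-2}\sum_i\|a_i^n-a_i^{n-1}\|^2\le32m^3c^2(\omega_n^2+\omega_{n-1}^2)$.*

*Proof.* (a) If $h=1$, then $f_1^n=b_1^n-b_1^{n-1}$ and the claim is clear. If $h\ge2$, iterating (iv) gives $S_j^n=\sum_l\sigma_l^{n-j}-\sum_{l<j}\sigma_l^{n-j+l}$. Hence

$$\sum_{l\ge j}e_l^n=\sum_{l\ge j}\sigma_l^n-S_j^n=\sum_{l\ge j}(\sigma_l^n-\sigma_l^{n-j})+\sum_{l<j}(\sigma_l^{n-j+l}-\sigma_l^{n-j}).$$

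The right side is a signed sum of at most $m^2$ terms $a_i^k-a_i^{k-1}$ and $cr_i^k$ with $n-h\le k\le n$, none of them repeated. By the Cauchy-Schwarz inequality, its norm is at most $mc\,\omega_n$. Subtracting two such sums gives the first claim. The second follows from $f_l=e_l-cr_{2l+2}$.

(b) The first three bounds follow from the Cauchy-Schwarz inequality. By (2.4), $\|y_i-u\|\le(1+3mc)\omega_n\le m\omega_n$. By (2.5) and (a), $\|p_i-y_i\|\le2m\omega_n$.

(c) By (2.3), $u^n-u^{n-1}=-cR^{n-1}-(w^n-w^{n-1})+f_1^n-f_1^{n-1}$. Its norm is at most $4mc(\omega_n+\omega_{n-1})$. Thus (b) gives $\|p_i^n-p_i^{n-1}\|\le4m(\omega_n+\omega_{n-1})$. Since $\lambda A_i$ is $c^2$-Lipschitz, the claim follows. □

## 3. Main results

**Theorem 3.1.** *In Definition 2.7, let $T$ be nonexpansive, let $Q$ be Lipschitz continuous and strongly monotone, and assume that*
$$\Omega:=F(T)\cap\bigcap_{i=1}^mI(A_i,M_i)\ne\emptyset .$$
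*For arbitrary initial vectors the following hold.*

1. *If $\epsilon_n=0$ for all $n$, then all stored vectors converge weakly and $\{u^n\}$ converges weakly to a point of $\Omega$.*
2. *If $\epsilon_n>0$, $\epsilon_n\to0$ and $\sum\epsilon_n=\infty$, then $\{u^n\}$ converges strongly to the unique $x^*\in\Omega$ satisfying*
$$\langle Qx^*,x-x^*\rangle\ge0\qquad\forall x\in\Omega. \tag{3.1}$$

*Proof.* Fix $\xi\in\Omega$ and put $g=a_m-w$, which is zero if $h=1$. Let $a_i^\xi=\lambda A_i\xi$, and form $b_j^\xi,w^\xi,g^\xi$ from the $a_i^\xi$ as $b_j,w,g$ are formed from the $a_i$. Put $x^\xi=\xi+w^\xi$ and $S_j^\xi=\sum_{l\ge j}b_l^\xi$. A bar denotes the difference from these values; for instance, $\bar x=x-x^\xi$. For $n>m$, set

$$\Theta_n=\sum_{k=n-m}^n\mu_k,\qquad\Delta_n=\|u^n-\xi\|,\qquad\Gamma_n=\langle Qu^n,u^n-\xi\rangle-\frac{\epsilon_n}2\|Qu^n\|^2,$$

$$\Psi_n=\frac1{2c}\Big(\|\bar x^n\|^2+\sum_{j=2}^{h-1}\|\bar S_j^n\|^2\Big)-\langle\bar g^{n-1},t^n\rangle,\qquad\Phi_n=\sum_{k=1}^m\frac{m+1-k}{4(m+1)}\,\mu_{n-k},$$

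and $E_n=\Psi_n+\Phi_n$. Note that $\omega_n^2\le\Theta_n$ and $\omega_{n-1}^2\le\Theta_n$.

**Step 1.** For $n>m$,
$$E_{n+1}+\frac{\Theta_n}{8(m+1)}+\epsilon_n\Gamma_n\le E_n. \tag{3.2}$$

By monotonicity and (2.3), $\langle\bar a_i,p_i-\xi\rangle\ge0$ and $\langle r_i-\bar a_i,y_i-\xi\rangle\ge0$. Hence
$$\langle r_i,y_i-\xi\rangle+\langle\bar a_i,p_i-y_i\rangle\ge0\qquad(1\le i\le m).$$
Also
$$\langle r_0,u-\xi\rangle\ge\tfrac12\|u-Tu\|^2+\epsilon_n\langle Qu,u-\xi\rangle\ge\tfrac14\|r_0\|^2+\epsilon_n\Gamma_n.$$
Adding these inequalities and using (2.4), we obtain

$$\frac14\sum_{i=0}^m\|r_i\|^2+\epsilon_n\Gamma_n\le\langle R,u-\xi\rangle+\sum_{j=1}^{h-1}\langle r_{2j+1},f_j\rangle+\sum_{i=1}^m\langle\bar a_i,p_i-y_i\rangle. \tag{3.3}$$

By (2.3), $u-\xi=\bar x-\bar w+f_1$. By (2.5) and the identity $\sum_{j>l}\bar b_j=\bar S_{l+1}+\sum_{j>l}f_j$,

$$\sum_{i=1}^m\langle\bar a_i,p_i-y_i\rangle=\langle\bar w,R\rangle+\langle\bar g,t^+-t\rangle+\frac1c\sum_{l=1}^{h-2}\Big\langle\bar S_{l+1}+\sum_{j>l}f_j,\ e_l\Big\rangle.$$

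This also holds for $h=1$. The two terms $\langle\bar w,R\rangle$ in (3.3) therefore cancel. Next, with a summation by parts in the last line as in [12],

$$\begin{aligned}
\langle R,\bar x\rangle&=\frac1{2c}\big(\|\bar x\|^2-\|\bar x^+\|^2\big)+\frac c2\|R\|^2,\\
\langle\bar S_{l+1},e_l\rangle&=\frac12\big(\|\bar S_{l+1}\|^2-\|\bar S_{l+1}^+\|^2+\|e_l\|^2\big),\\
\langle\bar g^n,t^{n+1}-t^n\rangle&=\langle\bar g^n,t^{n+1}\rangle-\langle\bar g^{n-1},t^n\rangle-\langle g^n-g^{n-1},t^n\rangle.
\end{aligned}$$

So the right side of (3.3) equals $\Psi_n-\Psi_{n+1}$ plus

$$\frac c2\|R\|^2+\langle R,f_1\rangle+\sum_{j=1}^{h-1}\langle r_{2j+1},f_j\rangle-\langle g^n-g^{n-1},t^n\rangle+\frac1c\sum_{l=1}^{h-2}\Big(\frac12\|e_l\|^2+\Big\langle\sum_{j>l}f_j,e_l\Big\rangle\Big).$$

By Lemma 2.8 and $\|g^n-g^{n-1}\|\le2c\,\omega_n$, this remainder is at most
$$\Big(\frac{m^2}2+3m^2+\frac{3m^2}2+2m+4m^3\Big)c\,\omega_n^2\le7m^3c\,\Theta_n.$$
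Adding one quarter of the inequality in Lemma 2.8(c), we get
$$\Psi_{n+1}+\tfrac14\mu_n+\epsilon_n\Gamma_n\le\Psi_n+8m^3c\,\Theta_n.$$
Since $\Phi_{n+1}-\Phi_n=\frac14\mu_n-\frac{\Theta_n}{4(m+1)}$ and $8m^3c\le\frac1{8(m+1)}$, (3.2) follows.

**Step 2.** There is a constant $K$, depending only on $m$, such that
$$\Delta_n^2\le E_{n+1}\le K(\Delta_n^2+\Theta_n)\qquad(n>m). \tag{3.4}$$

By Lemma 2.8(b), $\|\bar a_i\|\le c^2(\Delta_n+3m\omega_n)$. Hence
$$|\langle\bar g^n,t^{n+1}\rangle|\le3c^2(\Delta_n+3m\omega_n)\,m\omega_n\le c^2(\Delta_n^2+12m^2\omega_n^2).$$
Furthermore,
$$\bar x^+=(u-\xi)+\bar w-f_1-cR,\qquad\bar S_j^+=\sum_{l\ge j}(\bar b_l-f_l)-e_{j-1}\quad(2\le j<h).$$
Together with Lemma 2.8 and $\Phi_{n+1}\le\Theta_n$, these relations give the upper bound.

The formula for $\bar x^+$ also gives $(1-2c^2)\Delta_n\le\|\bar x^+\|+5mc\,\omega_n$. Therefore $\Delta_n^2\le4\|\bar x^+\|^2+100m^2c^2\omega_n^2$. Since $\Phi_{n+1}\ge\frac{\omega_n^2}{4(m+1)}$, we conclude that
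$$E_{n+1}\ge\Big(\frac1{8c}-c^2\Big)\Delta_n^2+\Big(\frac1{4(m+1)}-13m^2c\Big)\omega_n^2\ge\Delta_n^2.$$

**Step 3.** If $\omega_n\to0$ and $u^n\rightharpoonup\xi'$ along a subsequence, then $\xi'\in\Omega$ and $a_i^n\rightharpoonup\lambda A_i\xi'$ along it.

Along the subsequence, $p_i-u$, $y_i-u$ and $r_i$ tend to zero in norm, and $a_i$ is bounded. Let $a$ be a weak cluster point of $a_i$. We have
$$\langle p_i,a_i\rangle+\langle y_i,r_i-a_i\rangle=\langle p_i-y_i,a_i\rangle+\langle y_i,r_i\rangle\to0=\langle\xi',a\rangle+\langle\xi',-a\rangle.$$
Lemma 2.1, applied to $\lambda A_i\times\lambda M_i$ on $H\times H$, gives $a=\lambda A_i\xi'$ and $-a\in\lambda M_i\xi'$. In both cases of the theorem, $u-Tu=r_0-\epsilon_nQu\to0$. So Lemma 2.1 for $I-T$ gives $\xi'\in F(T)$.

**Step 4.** Assertion 1 holds.

By (3.2) and (3.4), $\{E_n\}$ converges, $\Theta_n\to0$ and $\{u^n\}$ is bounded. Hence $\Phi_n\to0$, $t^n\to0$ and $\{g^n\}$ is bounded. Put $Z^n=(x^n,S_2^n,\dots,S_{h-1}^n)$. Then $\lim_n\|Z^n-Z^\xi\|$ exists for every $\xi\in\Omega$.

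Recall that $x=u+w-f_1$ and $s_j=b_j-f_j$, where $f_j\to0$. By Step 3, if $u^n\rightharpoonup\xi'$ along a subsequence, then $\xi'\in\Omega$ and $Z^n\rightharpoonup Z^{\xi'}$ along it. By Lemma 2.2, $\{Z^n\}$ converges weakly.

The mapping $\xi\mapsto x^\xi$ is the identity plus a monotone mapping, so it is injective. Thus $\{u^n\}$ has only one weak cluster point. By Step 3 again, all $a_i^n$ converge weakly, and so do all stored vectors.

**Step 5.** Assertion 2 holds.

The set $\Omega$ is closed and convex, so (3.1) has a unique solution. Take $\xi=x^*$. Let $\eta>0$ be the modulus of strong monotonicity of $Q$, and put
$$\beta_n=\langle Q\xi,\xi-u^n\rangle+\epsilon_n\|Q\xi\|^2,\qquad\beta_n'=\beta_n-\frac{\Theta_n}{16(m+1)\epsilon_n}.$$
For large $n$ we have $\Gamma_n\ge\frac\eta2\Delta_n^2-\beta_n$ and $\frac\eta2\epsilon_n\le\frac1{16(m+1)}$. With $\nu=\eta/(2K)$, (3.2) and (3.4) then give
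$$(1+\nu\epsilon_n)E_{n+1}\le E_n+\epsilon_n\beta_n'. \tag{3.5}$$
If $n$ is large and $E_{n+1}>E_n$, this implies $\nu E_{n+1}\le\|Q\xi\|E_{n+1}^{1/2}+\|Q\xi\|^2$. Hence $\{E_n\}$, $\{u^n\}$ and $\{\beta_n\}$ are bounded.

Suppose that $\beta_n'\ge\delta>0$ along a subsequence. Then $\Theta_n\to0$ along it. Step 3 and (3.1) give $\limsup\beta_n\le0$ along it, a contradiction. Thus $\limsup_n\beta_n'\le0$. Applying Lemma 2.3 to (3.5) with $\gamma_n=\nu\epsilon_n/(1+\nu\epsilon_n)$, we obtain $E_n\to0$. By (3.4), $u^n\to x^*$. □

**Theorem 3.2.** *Let $\dim H\ge4$, $N\ge1$ and $0\le m\le N$. The least lifting of a frugal scheme that converges on $\mathcal S(N,m)$ is $\lceil m/2\rceil+1$.*

*Proof.* The notation of Definition 2.7 is not used after Step 1.

**Step 1.** Lifting $\lceil m/2\rceil+1$ suffices.

Let $W$ be the mapping of Lemma 2.4 for the inclusions $m+1,\dots,N$, with $W=I$ if $m=N$. If $m=0$, the iterates of $W$ converge weakly to a solution by the Krasnosel'skii-Mann theorem [4], since $t_N<1$.

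If $m\ge1$, apply Theorem 3.1(1) with $T=W$, after adding a trivial inclusion $A=M=0$ if $m$ is odd. The resulting scheme is frugal and stores $\lceil m/2\rceil+1$ vectors.

For the converse, let $m\ge1$ and let (2.1) converge on $\mathcal S(N,m)$. We take $A_i=M_i=0$ for $i>m$ and delete their positions. We identify a four-dimensional subspace of $H$ with the quaternions $\mathbb H$, with $\langle a,b\rangle=\operatorname{Re}(a\bar b)$. We use only affine mappings of $\mathbb H$, composed with the orthogonal projection onto $\mathbb H$, and initial points in $\mathbb H^d$. So we may assume that $H=\mathbb H$. Every orbit then converges to a fixed point, and a constant output must be a solution. Define $\kappa_i$ and $\mathcal K$ as in Lemma 2.6, pairing the positions of $A_i$ and $M_i$.

**Step 2.** Let $v\in\mathcal K$ and $B_j\equiv v_j$ for all $j$. At any fixed point $z$, all $y_j$ are equal to the output.

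We argue as in [13, Proposition 3.2]. Replace one mapping $B_j$ by $v_j+L(\,\cdot-y_j)$. The new system has the unique solution $y_j$, and $z$ is still a fixed point with the same output.

**Step 3.** The scheme has a normal form with at most $d-1$ auxiliary vectors.

Taking all $B_j=0$, we see that the powers of $X$ converge. Hence $\mathbb R^d=\ker(I-X)\oplus\operatorname{ran}(I-X)$. Let $q$ be the dimension of the second summand, and let $P$ be the matrix of the restriction of $I-X$ to it. This matrix is invertible.

Decompose $z=z'+z''$ accordingly, put $x=\phi^Tz'$, and let $s\in\mathbb H^q$ be the coordinates of $z''$. Step 2 with $v=0$ gives $Cz'=\mathbf 1x$. Thus, for suitable real $\pi,U,V$,

$$x^+=x-\pi^Tv,\qquad s^+=s+P(Vv-s),\qquad y=\mathbf 1x+Us+Dv, \tag{3.6}$$

and the output is $x$ plus a linear form in $(s,v)$. Put $G=D+UV$. A state $(x,s)$ is stationary exactly when $\pi^Tv=0$ and $s=Vv$, and then $y=\mathbf 1x+Gv$. Below, $\varepsilon>0$ is small, and mappings that are not mentioned are zero.

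Suppose that $\phi$ vanishes on $\ker(I-X)$, so that $x\equiv0$. For $B_1=\varepsilon(\,\cdot-1)$, the limit of an orbit satisfies $v_1=\varepsilon(G_{11}v_1-1)$. Its output is $O(\varepsilon)$, whereas the only solution is 1. Hence $\phi$ does not vanish on $\ker(I-X)$. So $q\le d-1$, and $(x^0,s^0)$ may be chosen freely.

Suppose that $\pi_j=0$. For $B_j=\varepsilon I$, the state $x=1$, $s=Vv$ with $v_j=\varepsilon/(1-\varepsilon G_{jj})$ is stationary. Its output is $1+O(\varepsilon)$, whereas the only solution is 0. Hence $\pi_j\ne0$ for all $j$.

For the constant mappings given by $v=\kappa_i$, convergence of $x^n$ forces $\pi^T\kappa_i=0$. Step 2 at the limit gives $G\kappa_i\in\mathbb R\mathbf 1$.

We now replace $v_j$ and $B_j$ by $\pi_jv_j$ and $\pi_jB_j$. The two mappings of each inclusion are multiplied by the same nonzero number, so the solutions do not change. Nor does the set of nonzero diagonal entries of $D$. From now on we use only small skew linear mappings, for which the sign of $\pi_j$ is immaterial. Thus we may assume that

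$$\pi=\mathbf 1,\qquad G\kappa=\chi(\kappa)\mathbf 1\quad(\kappa\in\mathcal K), \tag{3.7}$$

where $\chi$ is a linear functional.

**Step 4.** Condition (a) of Lemma 2.6 holds.

Let $B_jy=\ell_jy$, where the $\ell_j$ are small purely imaginary quaternions. These mappings are skew, and 0 is a solution. Right multiplications commute with them. Hence $(x^n,s^n,v^n)=(1,s,v)(1-\theta)^n$ is an orbit of (3.6) provided that

$$\theta=\mathbf 1^Tv,\qquad s=Vv+P^{-1}s\theta,\qquad v_j=\ell_j\big(1+(Us+Dv)_j\big). \tag{3.8}$$

By the implicit function theorem, (3.8) has a unique small solution $(\theta,s,v)$. It is smooth in $\ell$, vanishes at $\ell=0$, and satisfies $v=\ell+O(|\ell|^2)$.

The orbit is bounded, so $|1-\theta|\le1$ and $\operatorname{Re}\theta\ge0$. On the other hand, $y=\mathbf 1+Gv+UP^{-1}s\theta$, and $\langle y,v\rangle=0$ by skewness. Since $\langle\mathbf 1,v\rangle=\operatorname{Re}\theta$, we get

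$$\langle Gv,v\rangle+\langle UP^{-1}s\theta,v\rangle\le0. \tag{3.9}$$

For $\ell=\varepsilon\tau\mathbf i$ with $\tau\in\mathbb R^{2m}$, this reads $\varepsilon^2\tau^TG\tau+O(\varepsilon^3)\le0$. So $G+G^T$ is negative semidefinite. For $\kappa\in\mathcal K$, (3.7) gives $\kappa^TG\kappa=0$, and therefore $(G+G^T)\kappa=0$. This proves (a).

**Step 5.** Condition (b) holds.

Let $\kappa,\kappa'\in\mathcal K$ and take
$$\ell=\varepsilon(\kappa\mathbf i+\kappa'\mathbf j)+\delta\,\mathbf e_1\mathbf k.$$
For $\delta=0$, (3.7) shows that the solution of (3.8) is $\theta=0$, $s=Vv^*$ and
$$v^*=\varepsilon(\kappa\mathbf i+\kappa'\mathbf j)\big(1-\varepsilon\chi(\kappa)\mathbf i-\varepsilon\chi(\kappa')\mathbf j\big)^{-1}.$$
In particular, $\mathbf 1^Tv^*=0$ and $(G+G^T)v^*=0$.

Now let $\delta=\pm\varepsilon^3$. The derivative of $v$ with respect to $\ell$ is $I+O(|\ell|)$, so $v=v^*+\delta\,\mathbf e_1\mathbf k+O(\varepsilon^4)$. Consequently
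$$\langle Gv,v\rangle=O(\varepsilon^6),\qquad\theta=\delta\mathbf k+O(\varepsilon^4),\qquad s=\varepsilon V(\kappa\mathbf i+\kappa'\mathbf j)+O(\varepsilon^2).$$
Since $\mathbf{ik}=-\mathbf j$ and $\mathbf{jk}=\mathbf i$, inequality (3.9) becomes
$$\pm\varepsilon^5\big(\kappa^TUP^{-1}V\kappa'-\kappa'^TUP^{-1}V\kappa\big)+O(\varepsilon^6)\le0.$$
Both signs are allowed, so the expression in parentheses is zero.

**Step 6.** Condition (c) holds.

Let $j$ and $l$ belong to different inclusions, put $\tau=\mathbf e_j-\mathbf e_l$, and suppose that $\tau^TG\tau=0$. Then $(G\tau)_j=(G\tau)_l=:b$. Take $\ell=\varepsilon\tau\mathbf i$ and $v=\ell(1-\varepsilon b\mathbf i)^{-1}$. With $x=1$ and $s=Vv$, we have $y_j=y_l=(1-\varepsilon b\mathbf i)^{-1}$ and $\mathbf 1^Tv=0$. So this state is stationary. Its output is $1+O(\varepsilon)$, whereas the only solution is 0. This contradiction proves (c).

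Lemma 2.6 now gives $m\le2q\le2d-2$, that is, $d\ge\lceil m/2\rceil+1$. □

**Remark 3.3.** Theorem 3.1 also covers the other constraints in [9]. Let $W$ be as in Step 1 above, let $S$ be nonexpansive, and let $T_r$ be the resolvent of an equilibrium bifunction satisfying (A1)-(A4) of [9]. If these three mappings have a common fixed point, then $T=\frac13(W+T_r+S)$ has exactly their common fixed points.

Take $Q=B-\gamma f$, where $B$ is bounded, linear and strongly positive with coefficient $\bar\gamma$, $f$ is a $\rho$-contraction and $0<\gamma\rho<\bar\gamma$. Then (3.1) is the variational inequality (1.7) of [9] for one mapping $S$. Whenever the whole problem is solvable, we obtain strong convergence to the solution of that inequality with $\lceil m/2\rceil+1$ stored vectors, without inverse-strong monotonicity of $A_1,\dots,A_m$.

**Remark 3.4.** Lifting does not count temporary storage, but the scheme of Definition 2.7 needs only a bounded number of further vectors. Its sums can be accumulated, and $S_j$ can be overwritten by $S_j-e_{j-1}$ once $s_j$ and $r_{2j}$ are known. Its step size, of order $m^{-8}/L$, comes from crude estimates and has not been optimized.

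The lower bound is proved only for schemes as in Definition 2.5. Its proof uses $\dim H\ge4$ and skew mappings $M_i$. We do not know the least lifting when all $M_i$ are required to be normal cones.

## References

1. A. Åkerman, E. Chenchene, P. Giselsson, E. Naldi, Splitting the forward-backward algorithm: a full characterization, arXiv:2504.10999.
2. S. Atsushiba, W. Takahashi, Strong convergence theorems for a finite family of nonexpansive mappings and applications, Indian J. Math. 41 (1999), 435-453.
3. H. Attouch, J. Peypouquet, P. Redont, Backward-forward algorithms for structured monotone inclusions in Hilbert spaces, J. Math. Anal. Appl. 457 (2018), 1095-1117.
4. H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.
5. H. Brézis, Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert, North-Holland, Amsterdam, 1973.
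6. Y. Censor, A. Gibali, S. Reich, S. Sabach, Common solutions to variational inequalities, Set-Valued Var. Anal. 20 (2012), 229-247.
7. M.N. Dao, M.K. Tam, T.D. Truong, A general approach to distributed operator splitting, arXiv:2504.14987.
8. R. Díaz Millán, Two algorithms for solving systems of inclusion problems, arXiv:1609.08973.
9. Q.-L. Dong, S. He, An iterative method for a finite family of variational inclusions, equilibrium problems and fixed point problems in Hilbert spaces, Adv. Model. Optim. 13(3) (2011).
10. D.V. Hieu, An explicit parallel algorithm for variational inequalities, Bull. Malays. Math. Sci. Soc. 42 (2019), 201-221.
11. L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM J. Optim. 26 (2016), 57-95.
12. Y. Malitsky, M.K. Tam, A forward-backward splitting method for monotone inclusions without cocoercivity, SIAM J. Optim. 30 (2020), 1451-1472.
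13. Y. Malitsky, M.K. Tam, Resolvent splitting for sums of monotone operators with minimal lifting, Math. Program. 201 (2023), 231-262; arXiv:2108.02897.
14. M. Morin, S. Banert, P. Giselsson, Frugal splitting operators: representation, minimal lifting, and convergence, SIAM J. Optim. 34 (2024), 1595-1621.
15. L.D. Popov, A modification of the Arrow-Hurwicz method for search of saddle points, Math. Notes 28 (1980), 845-848.
16. E.K. Ryu, Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting, Math. Program. 182 (2020), 233-273.
17. P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim. 38 (2000), 431-446.
18. H.K. Xu, An iterative approach to quadratic optimization, J. Optim. Theory Appl. 116 (2003), 659-678.
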